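\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\newcommand{\GFB}{\mathrm{GFB}}
\newcommand{\eGFB}{\epsilon\mathrm{GFB}}
\newcommand{\DUPOC}{\mathrm{DUPOC}}
\newcommand{\CIMCIC}{\mathrm{CIMCIC}}
\newcommand{\PB}{\mathrm{PB}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\opp}{\mathrm{opp}}
\newcommand{\Tests}{\mathcal{T}}
\newcommand{\AND}{\ \mathbf{and}\ }
\newcommand{\OR}{\ \mathbf{or}\ }
\newcommand{\NOT}{\mathbf{not}}

\title{A Note on When the Compatibility of Proof-Based and Simulation-Based Programs Is Decidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Prisoner's Dilemma played by programs that can read each other's code. Oesterheld (2022) has shown that the simulation-based $\epsilon$-grounded Fair Bot cooperates with three proof-based programs. We ask how far such results extend to other finite programs built from coin flips, simulations and unbounded searches for proofs about cooperation probabilities. If the probability thresholds in these searches are fixed, one algorithm computes the outcome of every pair. It is different if a program may draw a threshold at random and apply it to a difference of two probabilities. Compatibility is then $\Pi_2$-complete, which is harder than the halting problem and as hard as for arbitrary randomized programs. Specifically, for every $\Pi_2$ set $W$ of positive integers we construct such a program that forms a cooperative equilibrium with itself and with the three proof-based programs, and that forms one with the $2^{-n}$-grounded Fair Bot exactly if $n\in W$.
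\end{abstract}

\section{Introduction}

In a \textit{program game} (Rubinstein 1998, Sect.\ 10.4; Tennenholtz 2004), the players delegate their moves to programs that can read one another's code. In the Prisoner's Dilemma, two families of programs sustain cooperation without comparing source codes letter by letter. Proof-based programs, such as DUPOC, CIMCIC and PrudentBot, search for proofs about the opponent in Peano arithmetic ($\PA$) (Barasz et al.\ 2014; Critch, Dennis and Russell 2022). Simulation-based programs, such as the $\epsilon$-grounded Fair Bot ($\eGFB$), run the opponent (Oesterheld 2019; Cooper, Oesterheld and Conitzer 2025).

Oesterheld (2022) shows that for suitable parameters these four programs are \textit{compatible}: any two of them cooperate with each other. To this end he lets the proof-based programs reason about probabilities. His PrudentBot $\PB_\theta$ asks for a proof that the opponent defects against DefectBot with probability at least $\theta$. It is compatible with $\eGFB$ exactly if $\epsilon\leq 1-\theta$. Each pair receives its own argument. For the deterministic ``modal agents'', no such case analysis is needed, because Barasz et al.\ (2014) give an algorithm that computes all outcomes.

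Is there an equally general compatibility result for programs that combine proofs, simulations and coin flips? In this note, I study a small language with these ingredients. Its programs have no numerical variables, and the statements they try to prove concern only cooperation probabilities. The answer depends on how thresholds like $\theta$ are chosen.
\begin{itemize}
\item If all thresholds are fixed, all outcomes are computable. This class contains the modal agents and Oesterheld's four programs. For each program in it, the $\epsilon$ for which it is compatible with $\eGFB$ form a finite union of intervals.
\item Both conclusions survive random thresholds, provided that every proof search bounds a single probability and no program acts on the failure of a search.
\item With random thresholds and without either one of these two provisos, the set of $n$ for which a program is compatible with $2^{-n}\GFB$ can be any $\Pi_2$ set. This holds even for programs that form cooperative equilibria with themselves, DUPOC, CIMCIC and PrudentBot. For programs that need no oracle, the set is always $\Pi_2$, so the lower bound is optimal.
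\end{itemize}

Randomizing proof-based programs have also been considered by Mennen (2017) and by Critch, Dennis and Russell (2022, Sect.\ 4.1). Duclaux et al.\ (2026) machine-check the outcomes of individual pairs of resource-bounded programs. I know of no earlier decision procedure or hardness result for a language like the present one. Almost-sure termination of general probabilistic programs is $\Pi_2$-complete (Kaminski and Katoen 2015), but that result relies on unbounded variables. Without proof searches, our programs are described by finite systems of polynomial equations, like the recursive Markov chains of Etessami and Yannakakis (2009), and their outcomes are computable.

\section{Defining the game and a language for bots}

I use the payoffs of Oesterheld (2022): $3$ each for $(C,C)$, $1$ each for $(D,D)$, and $4$ and $0$ if only one player defects. A program that cooperates with probability $y$, facing one that cooperates with probability $x$, thus earns $1+3x-y$. Failing to halt counts as defecting. Two programs are \textit{compatible}, or \textit{yield $(C,C)$}, if both cooperate with probability $1$. Proof searches are unbounded, and I take $\PA$ to be sound.

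Write $\Box$ for provability in $\PA$. Let $\Box^0\bot=\bot$ and $\Box^{t+1}\bot=\Box\Box^t\bot$, and let $\PA+k$ be $\PA$ with the axiom $\neg\Box^k\bot$.

A \textit{system} is a finite list of \textit{bots}, each defined by an equation $X(\opp):=e$. A \textit{match} has the form $a(b)$, where each of $a,b$ is the name of a bot in the system or the variable $\opp$. Let $P(a(b))$ be the probability that $a$ cooperates against $b$. A \textit{quantity} $\Delta$ is a difference of two terms, each of which is $0$, $1$ or $P(m)$ for a match $m$. There are two kinds of \textit{tests}.
\begin{itemize}
\item A \textit{fixed test} $[\PA+k\vdash\Phi]$ succeeds if $\PA+k$ proves $\Phi$. Here $\Phi$ is a Boolean combination of inequalities $\Delta\geq r$ with rational $r$.
\item A \textit{random test} $[\PA+k\vdash\Delta\geq\xi]$ draws $\xi$ uniformly from $[0,1]$. It succeeds if $\PA+k$ proves $\Delta\geq r$ for some rational $r\in(\xi,1]$.
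\end{itemize}
The expression $e$ is built from $C$, $D$, matches, tests $T$ and negated tests $\NOT\ T$, using $\mathbf{and}$, $\mathbf{or}$ and finite lotteries with rational weights. Success, truth and $C$ are identified. A match is evaluated by simulating it, and every evaluation uses fresh randomness. A run therefore unfolds into a possibly infinite tree. The bot cooperates if a finite part of this tree forces the value $C$.

A system is \textit{positive} if it does not use $\NOT$. Its bots are ordinary randomized programs: a test searches until it succeeds, and the two sides of an $\mathbf{or}$ run in parallel. Using $\NOT$ requires a provability oracle, as modal agents do. A test is \textit{simple} if it consists of one inequality whose quantity is $P(m)$ or $1-P(m)$. A bot always comes with its system, and when two bots meet we take the union of their systems.

With $\DB(\opp):=D$ and rational $\epsilon,\theta\in[0,1]$, the four programs of Oesterheld (2022) read as follows.
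\begin{align*}
\DUPOC(\opp)&:=[\PA\vdash P(\opp(\DUPOC))\geq1]\\
\CIMCIC(\opp)&:=[\PA\vdash P(\CIMCIC(\opp))\geq 1\to P(\opp(\CIMCIC))\geq1]\\
\PB_\theta(\opp)&:=[\PA\vdash P(\opp(\PB_\theta))\geq1]\AND[\PA+1\vdash 1-P(\opp(\DB))\geq\theta]\\
\eGFB(\opp)&:=\epsilon * C+(1-\epsilon)*\opp(\eGFB)
\end{align*}

Random tests are a natural addition once opponents randomize. DUPOC defects outright against an opponent that errs one time in a hundred. Lowering its threshold to $0.99$ invites opponents to err on purpose. With a random threshold, it cooperates as often as its opponent provably does, and no more.

\section{Defining the levels of a system}

Fix a system. Substituting each of its bots for $\opp$ gives finitely many matches and a finite set $\Tests$ of tests. Let $\PA+k_\tau$ be the theory used by $\tau\in\Tests$. Inequalities between vectors and minima of vectors are taken coordinatewise.

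For $\beta\in[0,1]^\Tests$, imagine replacing each test $\tau$ by a coin with success probability $\beta_\tau$. Read $\mathbf{and}$ as $uv$, $\mathbf{or}$ as $1-(1-u)(1-v)$, $\NOT$ as $1-u$, and lotteries as weighted sums. The definitions of the bots then become a polynomial map $f(\cdot,\beta)$ on vectors of cooperation probabilities, which is monotone on the unit cube. Its $j$-th iterate at $0$ gives the probabilities that $C$ is forced within simulation depth $j$. Hence the cooperation probabilities form its least fixed point $F(\beta)$.

Let $B_\tau$ be the actual success probability of $\tau$. For a fixed test it is $0$ or $1$. For a random test it is the supremum of $0$ and all rational $r\leq1$ with $\PA+k_\tau\vdash\Delta\geq r$. The actual cooperation probabilities are
\begin{equation}\label{eq:P}
P=F(B).
\end{equation}

For a fixed test, let $G_\tau(\beta)\in\{0,1\}$ be the truth value of $\Phi$ under the probabilities $F(\beta)$. For a random test, let $G_\tau(\beta)$ be the value of $\max(\Delta,0)$ under these probabilities. Put $V=G(B)$. So $V$ records what is true and $B$ records what is provable. By soundness, $B\leq V$.

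Both $F$ and $G$ are first-order definable in the ordered field of real numbers. By Tarski (1951), the theory of this field is decidable, and every definable subset of the line is a finite union of points and intervals with algebraic endpoints. In particular, definable numbers are algebraic and can be computed exactly.

From now on, $\vdash$ denotes provability in $\PA$. Appendix~\ref{app} explains why Equation~\eqref{eq:P} and all true first-order facts about the reals may be used in such proofs. The derivability conditions and provable $\Sigma_1$-completeness give the following two rules, for any sentence $\sigma$ and any algebraic $\gamma\in[0,1]$.
\begin{align}
&\text{If }\vdash(\sigma\wedge\neg\Box^{k_\tau}\bot)\to V_\tau\geq\gamma,\text{ then }\vdash\Box\sigma\to B_\tau\geq\gamma.\label{eq:lower}\\
&\text{If }\vdash\sigma\to(\neg\Box^{k_\tau}\bot\wedge V_\tau\leq\gamma),\text{ then }\vdash B_\tau>\gamma\to\Box\neg\sigma.\label{eq:upper}
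\end{align}
I also use L\"ob's theorem (see Boolos 1993).

\begin{lemma}[L\"ob's Theorem]
If $\vdash\Box\sigma\to\sigma$, then $\vdash\sigma$. Moreover, $\vdash\Box(\Box\sigma\to\sigma)\to\Box\sigma$ for every sentence $\sigma$.
\end{lemma}

Modal agents can be evaluated by going through the sentences $L_t:=\Box^{t+1}\bot\wedge\neg\Box^t\bot$, which I call \textit{levels}. The next lemma is a real-valued version of this idea. Define recursively
\[
\beta_\tau(t)=\min\big(\{1\}\cup\{G_\tau(\beta(s)):k_\tau\leq s<t\}\big).
\]
These numbers are algebraic and nonincreasing in $t$.

\begin{lemma}\label{lem:levels}
For every $t$,
\[
\vdash\Box^{t+1}\bot\to B\geq\beta(t)\qquad\text{and}\qquad\vdash\neg\Box^t\bot\to B\leq\beta(t).
\]
In particular, $B\leq\beta(t)$ is true for every $t$.
\end{lemma}

\begin{proof}
We use induction on $t$. By the induction hypothesis, $\vdash L_s\to V=G(\beta(s))$ for all $s<t$. Fix $\tau$.

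The sentence $\Box^t\bot\wedge\neg\Box^{k_\tau}\bot$ provably implies that $L_s$ holds for some $k_\tau\leq s<t$, and hence that $V_\tau\geq\beta_\tau(t)$. Rule~\eqref{eq:lower} with $\sigma=\Box^t\bot$ gives the first claim.

For $k_\tau\leq s<t$, Rule~\eqref{eq:upper} gives $\vdash B_\tau>G_\tau(\beta(s))\to\Box\neg L_s$. Now $\neg L_s$ is the sentence $\Box\Box^s\bot\to\Box^s\bot$. By L\"ob's theorem, $\Box\neg L_s$ therefore provably implies $\Box^{s+1}\bot$, and hence $\Box^t\bot$. This gives the second claim.
\end{proof}

\section{Decidability results}

The levels need not converge to $B$, as Section~\ref{sec:hard} will show. In the following two cases, however, L\"ob's theorem determines $B$ from finitely many levels.

\begin{proposition}\label{prop:fixed}
In a system without random tests, all cooperation probabilities are algebraic and can be computed exactly from the system.
\end{proposition}

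\begin{proof}
Let $\kappa$ bound all $k_\tau$. The vectors $\beta(t)$ are nonincreasing and have entries in $\{0,1\}$. So we can find a $t$ with $\kappa\leq t\leq\kappa+|\Tests|$ and $\beta(t+1)=\beta(t)=:\gamma$. Then $G(\gamma)\geq\gamma$. It suffices to show that $B=\gamma$.

Let $\sigma$ be the conjunction over all $\tau$ of $\neg\Box^{k_\tau}\bot\to V_\tau\geq\gamma_\tau$. By \eqref{eq:lower}, $\vdash\Box\sigma\to B\geq\gamma$. Argue in $\PA$ and assume $\Box\sigma$. If $\Box^t\bot$, then $L_s$ holds for some $s<t$. Thus $V=G(\beta(s))$, and $\sigma$ follows from the definition of $\beta(t)$. If $\neg\Box^t\bot$, then $B\leq\gamma$ by Lemma~\ref{lem:levels}. Thus $B=\gamma$ and $V=G(\gamma)\geq\gamma$, and $\sigma$ holds again.

By L\"ob's theorem, $\vdash\sigma$, and so $B\geq\gamma$. Lemma~\ref{lem:levels} gives $B\leq\gamma$.
\end{proof}

Proposition~\ref{prop:fixed} covers all modal agents, since nested provability operators can be named by auxiliary bots.

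\begin{proposition}\label{prop:simple}
The same conclusion holds for positive systems in which all tests, fixed or random, are simple.
\end{proposition}

\begin{proof}
In a positive system, $F$ is nondecreasing in $\beta$. So $G_\tau$ is nondecreasing if $\tau$ tests $P(m)$, and nonincreasing if it tests $1-P(m)$. Call these $C$-tests and $D$-tests.

For a $D$-test, put $d_\tau=G_\tau(\beta(k_\tau))=\beta_\tau(k_\tau+1)$. By Lemma~\ref{lem:levels}, $\vdash\neg\Box^{k_\tau}\bot\to V_\tau\geq d_\tau$. So $\vdash B_\tau\geq d_\tau$ by \eqref{eq:lower}. The same lemma gives $B_\tau\leq d_\tau$, and so $B_\tau=d_\tau$.

Let $S$ be the set of all $\beta\in[0,1]^\Tests$ with $\beta_\tau=d_\tau$ for $D$-tests and $\beta_\tau\leq G_\tau(\beta)$ for $C$-tests. It contains $B$, because $B\leq V$. By monotonicity it contains its own supremum $\gamma$, which is definable. Let $\sigma$ say that $V_\tau\geq\gamma_\tau$ for all $C$-tests. By \eqref{eq:lower} and the previous paragraph, $\vdash\Box\sigma\to B\geq\gamma$. By monotonicity, $\vdash B\geq\gamma\to\sigma$. L\"ob's theorem gives $\vdash\sigma$, and hence $B=\gamma$.
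\end{proof}

It follows that Oesterheld's condition $\epsilon\leq1-\theta$ is typical of both classes.

\begin{proposition}\label{prop:intervals}
Let $X$ belong to a system as in Proposition~\ref{prop:fixed} or \ref{prop:simple}. The rational $\epsilon\in(0,1]$ for which $(X,\eGFB)$ yields $(C,C)$ are the rationals in a finite union of points and intervals with algebraic endpoints.
\end{proposition}

\begin{proof}
Adding $\eGFB$ keeps the system in its class. Each of the two proofs obtains $B$ by a number of definable operations that is bounded independently of $\epsilon$. So compatibility is expressed by one first-order formula over the reals with free variable $\epsilon$.
\end{proof}

\section{Undecidability results}\label{sec:hard}

The construction has three steps. First, we make the levels of a system run a counter machine. Second, we choose the machine so that a certain test succeeds with probability $1/2$ exactly if $n\in W$. Third, we build this test into a cooperative bot.

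\subsection{Running a counter machine on the levels}

A \textit{counter machine} has finitely many states and finitely many counters. In each state it either branches on whether a counter is zero, or moves to a given state while changing at most one counter by $\pm1$. A counter is decremented only directly after it has been found to be nonzero. The input $n$ starts in the first counter, and the other counters start at zero. The initial state neither branches nor changes a counter, and a machine that has finished stays in its last state. Such machines compute all partial computable functions (Minsky 1967).

The following encoding is standard (cf.\ Koiran, Cosnard and Garzon 1994; Siegelmann and Sontag 1995). Write $u^+=\max(u,0)$.

\begin{lemma}\label{lem:relu}
For every counter machine one can compute a rational matrix $M$ and a rational vector $\mu$ such that the run on any input $n$ is described by vectors $h(j)\in[0,1]^d$ with
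\[
h(j+1)=(Mh(j)+\mu)^+.
\]
For each state, one coordinate of $h(j)$ is the indicator of being in that state after $j$ steps. One coordinate of $h(0)$ is $2^{-n}$. The others are $0$ or $1$ and do not depend on $n$.
\end{lemma}

\begin{proof}
Let $s_q$ be the indicator of state $q$. Let $y_i=2^{-c_i}$, where $c_i$ is the value of counter $i$. State $q$ multiplies $y_i$ by some $a_{q,i}\in\{\frac12,1,2\}$. Let $h$ list
\[
s_q,\qquad(a_{q,i}y_i+2s_q-2)^+,\qquad(2y_i+s_q-2)^+,
\]
where the third entry is included only if $q$ branches on counter $i$. All three vanish if $s_q=0$. If $s_q=1$, the second is the next value of $y_i$, and the third is the indicator of $c_i=0$. So the next values of $s$ and $y$ are linear in $h$. Every entry of the next $h$ is the positive part of an affine function of them.
\end{proof}

From one level to the next, a random test can only take a minimum with its own previous value. The next lemma shows that this operation suffices to compute positive parts, if we spend two levels on each step and rescale by a factor $K\geq2$ at each level. Consider vectors $z=(c,p,x,w)$ with $c,p\in\mathbb R$ and $x,w\in\mathbb R^d$. Define a linear map $g$ by
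\begin{align*}
g_c&=c,\qquad g_p=3c-p,\qquad g_{x_i}=c-w_i+\tfrac2K(2c-p)+2(p-c),\\
g_{w_i}&=-\textstyle\sum_l M_{il}(x_l-c)+(2-\mu_i)(2c-p)+\tfrac2K(p-c).
\end{align*}

\begin{lemma}\label{lem:ratchet}
Let $z(1)=(1,1,1+h(0),2/K)$ and $z(t+1)=\min(Kz(t),g(z(t)))$. Then for all $j\geq0$,
\[
z(2j+1)=(1,\,1,\,1+h(j),\,2/K)\qquad\text{and}\qquad z(2j+2)=(1,\,2,\,1,\,2-h(j+1)).
\]
In particular, all coordinates lie in $(0,2]$.
\end{lemma}

\begin{proof}
At the first vector, $g$ equals $(1,2,1,2-(Mh(j)+\mu))$. The $w$-coordinates of $Kz$ equal $2$, and its other coordinates are at least $2$. So the minimum is the second vector. At the second vector, $g$ equals $(1,1,1+h(j+1),2/K)$, and all coordinates of $Kz$ are at least $2$. So the minimum is the first vector for $j+1$.
\end{proof}

To express these maps by bots, note that the simulation $\opp(\DB)$ succeeds with probability $\epsilon$ when the opponent is $\eGFB$. This is how a bot reads its input.

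\begin{lemma}\label{lem:poly}
Let $\pi$ be a rational polynomial in the success probabilities of some tests and of $\opp(\DB)$. Suppose that its positive coefficients sum to at most $\frac12$, that its negative coefficients sum to at least $-\frac12$, and that $\opp(\DB)$ occurs only in monomials with positive coefficients. Then $\frac12+\pi$ can be written as $P(E^+(\opp))-P(E^-(\opp))$ for bots $E^\pm$ defined without $\NOT$. It can also be written as $P(E(\opp))$ for a bot $E$ that may use $\NOT$.
\end{lemma}

\begin{proof}
A monomial is the success probability of a conjunction. Let $E^+$ play $C$ with probability $\frac12$, run each positive monomial with its coefficient as the probability, and otherwise play $D$. Let $E^-$ run each negative monomial with the absolute value of its coefficient as the probability, and otherwise play $D$. To obtain $E$ from $E^+$, take each negative monomial with coefficient $-a$, and move weight $a$ from $C$ to the disjunction of its negated tests.
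\end{proof}

Now let $\varphi$ be a program for a partial function on the natural numbers. Consider the counter machine that first computes $\varphi(n)$. If it obtains a value $j$, it passes through a state $q_1$, counts $j$ down to zero at two steps per unit, and ends in a state $q_2$. It reaches $q_2$ exactly $2j+2$ steps after $q_1$. Number the coordinates so that $x_1$ and $x_2$ belong to the indicators of $q_1$ and $q_2$.

The \textit{gadget} for $\varphi$ consists of the following tests, all of which use $\PA$. There is one test $R_i$ for each coordinate $i$ of $z$. In the right column, the name of a test stands for its success probability, and the entry $2^{-n}$ of $h(0)$ is supplied by $\opp(\DB)$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lll}
Test & Kind & Statement or quantity\\\hline
$I$ & fixed & $P(\DB(\opp))\geq1$\\
$R_i$ & random & $\frac12+\frac1K\big[I\,z_i(1)+(1-I)\,g_i(R-\frac12)\big]$\\
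$H_a$ $(a=1,2)$ & fixed & $\frac12+\frac12(R_c-R_{x_a})\geq\frac12$\\
$J$ & random & $\frac12H_1+\frac12J$\\
$O$ & random & $\frac12-\frac12(1-H_2)J$
\end{tabular}
\end{center}

The coefficients inside the square brackets are bounded independently of $K$. Choose an integer $K\geq2$ so large that their absolute values sum to at most $K/2$ for each $i$. Then Lemma~\ref{lem:poly} supplies the quantities of $R_i$, $H_a$ and $O$. The quantity of $J$ is the cooperation probability of a lottery. Tests refer to these auxiliary bots by name, so the circularity is allowed. Depending on which half of Lemma~\ref{lem:poly} we use, the gadget is positive or has only simple tests. The analysis is the same in both cases.

From here until the end of Section~\ref{sec:rosser}, the tests are those with $\opp=2^{-n}\GFB$. We have $\beta_I(0)=1$ and $\beta_I(t)=0$ for $t\geq1$. Hence $\beta_R(1)=\frac12+z(1)/K$. For $t\geq 1$, the vector $u(t)=\beta_R(t)-\frac12$ obeys $u(t+1)=\min(u(t),g(u(t))/K)$. Since $g$ is linear,
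\begin{equation}\label{eq:run}
\beta_R(t)=\tfrac12+K^{-t}z(t)\qquad(t\geq1).
\end{equation}
By Lemma~\ref{lem:ratchet}, $G_{H_a}(\beta(t))=0$ exactly if $t$ is odd and the machine is in state $q_a$ after $(t-1)/2$ steps.

\subsection{Making a success probability depend on a $\Pi_2$ statement}\label{sec:rosser}

The signals in \eqref{eq:run} fade exponentially. The purpose of $H_1$, $H_2$ and $J$ is to turn an output $j$ into a drop in the quantity of $O$ whose size does not depend on when the output appears. This size is $\delta_j:=2^{-4j-5}$.

\begin{lemma}\label{lem:drop}
\begin{enumerate}
\item[(a)] If $\varphi(n)=j$, then $B_O\leq\frac12-\delta_j$.
\item[(b)] If $\PA$ proves that $\varphi(n)$ is undefined or at least $j$, then $B_O\geq\frac12-\delta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_a$ be the first $t$ with $G_{H_a}(\beta(t))=0$. Then $t_2-t_1=4j+4$, and $\beta_{H_a}(t)=1$ exactly if $t\leq t_a$. So $\beta_J$ equals $1$ up to level $t_1+1$ and is halved at each later level. That is,
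\begin{equation}\label{eq:J}
G_J(\beta(t))=\beta_J(t+1)=2^{t_1-t}\qquad(t\geq t_1).
\end{equation}
At level $t_2+1$ we thus have $\beta_{H_2}=0$ and $\beta_J=2\delta_j$. By Lemma~\ref{lem:levels},
\[
B_O\leq\beta_O(t_2+2)\leq G_O(\beta(t_2+1))=\tfrac12-\delta_j.
\]

(b) For the tests of the gadget, $\PA$ proves Lemma~\ref{lem:levels} with a quantifier over $t$; see Lemma~\ref{lem:uniform} in Appendix~\ref{app}. It also proves Lemmas~\ref{lem:relu} and \ref{lem:ratchet} and Equations~\eqref{eq:run} and \eqref{eq:J}, since these are inductions on rational sequences. Let $L_\infty$ be the sentence $\forall t\,\neg\Box^t\bot$. Provably, either $L_\infty$ holds or $L_t$ holds for some $t$.

We first show that
\begin{equation}\label{eq:limit}
\vdash L_\infty\to V_{H_2}=1.
\end{equation}
Under $L_\infty$, we have $B\leq\beta(t)$ for all $t$. Hence $B_I=0$ and, by \eqref{eq:run}, $B_R\leq\frac12$. Let $\sigma$ say that $V_{R_i}\geq\frac12$ for all $i$. Argue in $\PA$ and assume $\Box\sigma$, so that $B_R\geq\frac12$. If $L_t$ holds, then $V_R=G_R(\beta(t))\geq\beta_R(t+1)\geq\frac12$. If $L_\infty$ holds, then $B_I=0$ and $B_R=\frac12$, and so $V_R=\frac12$ because $g(0)=0$. Thus $\sigma$ holds in both cases. By L\"ob's theorem, $\vdash\sigma$, and hence $\vdash B_R\geq\frac12$. So $L_\infty$ provably implies that all $B_{R_i}$ equal $\frac12$. This gives \eqref{eq:limit}.

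Next, argue in $\PA$ and assume $V_{H_2}=0$. By \eqref{eq:limit}, some $L_t$ holds, and $G_{H_2}(\beta(t))=0$. So the machine reaches $q_2$, and $t\geq t_2$. By the hypothesis of (b), the computed value is at least $j$. Equation~\eqref{eq:J} now gives $V_J\leq2\delta_j$. We have shown that
\[
\vdash V_{H_2}=0\to V_J\leq2\delta_j.
\]
By \eqref{eq:upper}, $\vdash B_J>2\delta_j\to\Box(V_{H_2}=1)$. The consequent says that $B_{H_2}=1$. Therefore $\vdash(1-B_{H_2})B_J\leq2\delta_j$, that is, $\vdash V_O\geq\frac12-\delta_j$. The claim follows.
\end{proof}

Recall that a set $W$ of positive integers is $\Pi_2$ if $W=\{n\geq1:\forall j\,\exists v\,A(n,j,v)\}$ for a primitive recursive relation $A$. We now let $\varphi$ threaten to cause a drop as soon as $\PA$ proves that there is none. This kind of self-reference goes back to G\"odel and Rosser; compare the flexible predicates of Kripke (1962). Here the $j$-th threat is withdrawn when a witness for $j$ is found.

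\begin{proposition}\label{prop:half}
For every $\Pi_2$ set $W$ there is a $\varphi$ whose gadget has $B_O=\frac12$ if $n\in W$, and $B_O<\frac12$ if $n\notin W$.
\end{proposition}

\begin{proof}
Let $\psi_{n,j}$ be the sentence that the quantity of $O$, with $\opp=2^{-n}\GFB$, is at least $\frac12-\delta_j/2$. It can be computed from $n$, $j$ and the code of $\varphi$. By the recursion theorem, which $\PA$ verifies, we may take $\varphi$ to be the following program.

\begin{quote}
\textbf{Input}: $n$\\
Go through the stages $j=0,1,2,\dots$. In stage $j$, try $v=0,1,2,\dots$:\\
\hspace*{1em}\textbf{if} $A(n,j,v)$, go to stage $j+1$;\\
\hspace*{1em}\textbf{else if} $v$ codes a $\PA$-proof of $\psi_{n,j}$, \textbf{return} $j$.
\end{quote}

This program never returns. If it returned $j$, the proof it found would give $B_O\geq\frac12-\delta_j/2$, contrary to Lemma~\ref{lem:drop}(a).

Suppose that $n\notin W$. The program then stays forever in the first stage $j$ that has no witness. Since it does not return, $\psi_{n,j}$ has no proof. Hence $B_O\leq\frac12-\delta_j/2$.

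Suppose that $n\in W$. The program then reaches every stage $j$. For each $j$, $\PA$ verifies the finite computation up to the start of stage $j$, and so proves that any output is at least $j$. By Lemma~\ref{lem:drop}(b), $B_O\geq\frac12-\delta_j$ for all $j$. Finally, $B_O\leq V_O\leq\frac12$.
\end{proof}

Note that $\beta_O(t)=\frac12$ for all $t\geq1$ in both cases. Evaluating level after level, as for modal agents, would thus give the wrong answer for $n\notin W$ even in the limit.

\subsection{Building the gadget into a cooperative bot}

Given $W$, take the gadget from Proposition~\ref{prop:half}, and add $\DB$ and the following two bots.
\begin{align*}
\Gamma(\opp)&:=O\OR\big(\Gamma(\opp)\AND\Gamma(\opp)\big)\\
U(\opp)&:=\big([\PA\vdash P(\opp(U))\geq1]\AND[\PA+1\vdash1-P(\opp(\DB))\geq1]\big)\\
&\qquad\OR\big(\Gamma(\opp)\AND\opp(U)\big)
\end{align*}
So $U$ cooperates with any opponent that passes the two tests of the original PrudentBot. Other opponents get a second chance: if $\Gamma$ approves, $U$ copies their move.

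\begin{proposition}\label{prop:provers}
No program earns more than $3$ against $U$. For $Y\in\{U,\DUPOC,\CIMCIC,\PB_\theta\}$, $(U,Y)$ is a Nash equilibrium and yields $(C,C)$.
\end{proposition}

\begin{proof}
Let $Z$ be any program, and put $x=P(U(Z))$ and $y=P(Z(U))$. If both tests in the definition of $U$ succeed, then $y=1$ by soundness. Otherwise $x=P(\Gamma(Z))\,y$. Either way $x\leq y$, and $Z$ earns $1+3x-y\leq3$. By soundness, the inequality $x\leq y$ also holds with DUPOC, CIMCIC or $\PB_\theta$ in place of $U$. So it remains to show that $(U,Y)$ yields $(C,C)$.

Against $\DB$, the first test $\tau$ of each of the four bots has $G_\tau(\beta(0))=0$. By Lemma~\ref{lem:levels}, $\PA+1$ proves that this test fails. The second disjunct of $U$ cannot succeed against $\DB$. Hence $\PA+1\vdash P(Y(\DB))=0$ for all four $Y$. Consequently, $\PA$ proves that the $\PA+1$ tests of $U$ and $\PB_\theta$ succeed against these bots.

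Let $\sigma$ say that $P(U(Y))=P(Y(U))=1$. Provably, $\Box\sigma$ implies that the first tests of both players succeed as well, and hence that $\sigma$ holds. By L\"ob's theorem, $\vdash\sigma$, and so $\sigma$ is true.
\end{proof}

\begin{proposition}\label{prop:gfb}
Let $n\geq1$. If $n\in W$, then $(U,2^{-n}\GFB)$ is a Nash equilibrium and yields $(C,C)$. If $n\notin W$, it neither is a Nash equilibrium nor yields $(C,C)$.
\end{proposition}

\begin{proof}
Let $\epsilon=2^{-n}$. The probability $\gamma=P(\Gamma(\eGFB))$ is the least solution of $\gamma=B_O+(1-B_O)\gamma^2$. The solutions are $1$ and $B_O/(1-B_O)$. By Proposition~\ref{prop:half}, $\gamma=1$ exactly if $n\in W$.

Since $P(\eGFB(\DB))=\epsilon>0$, the second test of $U$ fails. So $x=P(U(\eGFB))$ and $y=P(\eGFB(U))$ satisfy
\[
x=\gamma y\qquad\text{and}\qquad y=\epsilon+(1-\epsilon)x.
\]
Thus $x=y=1$ if $\gamma=1$, and $x<1$ otherwise.

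A program that cooperates with probability $x$ against $\eGFB$ earns $1+3\epsilon+(2-3\epsilon)x$. As $\epsilon\leq\frac12$, this is at most $3$, with equality exactly if $x=1$. For $n\in W$, both players are therefore best responding, by Proposition~\ref{prop:provers}. For $n\notin W$, unconditional cooperation is a profitable deviation from $U$.
\end{proof}

\section{Conclusion}

The following theorem collects the results.

\begin{theorem}
Consider the bots of Section~2, with unbounded proof search.
\begin{enumerate}
\item Compatibility is decidable for systems without random tests, and for positive systems with only simple tests.
\item A set $W$ of positive integers is $\Pi_2$ if and only if there is a bot $U$ in a positive system with
\[
W=\{n\geq1:(U,2^{-n}\GFB)\text{ yields }(C,C)\}.
\]
The bot can be chosen so that $(U,2^{-n}\GFB)$ is a Nash equilibrium exactly if $n\in W$, and so that $U$ forms a Nash equilibrium yielding $(C,C)$ with each of $U$, $\DUPOC$, $\CIMCIC$ and $\PB_\theta$.
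\item For every $\Pi_2$ set $W$, a bot with the same properties also exists in a system that uses $\NOT$ but has only simple tests.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 follows from Propositions~\ref{prop:fixed} and \ref{prop:simple}. The existence of $U$ in Parts 2 and 3 follows from Propositions~\ref{prop:provers} and \ref{prop:gfb}, using the two halves of Lemma~\ref{lem:poly}. For the converse in Part 2, recall that bots in positive systems are ordinary randomized programs. Such a program cooperates with probability $1$ exactly if for every $k\geq1$ there is a $t$ such that it outputs $C$ within $t$ steps with probability above $1-1/k$. This is a $\Pi_2$ condition.
\end{proof}

So the pairwise arguments of Oesterheld (2022) can be replaced by one algorithm for all fixed-threshold bots, but not for all bots with random thresholds. If $W$ is $\Pi_2$-complete, we obtain a single bot $U$ for which even a halting oracle cannot decide which $\epsilon$-grounded Fair Bots are compatible with it. Since such a $W$ is not computably enumerable, every sound, computably axiomatized theory fails to prove some true statement of the form ``$(U,2^{-n}\GFB)$ yields $(C,C)$''.

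The bot $U$ is designed to be hard to analyze, and the theorem does not say that bots arising in practice will be. Nor does it address bounded proof search. I also leave one class open: positive systems whose random tests are all simple, but whose fixed tests may relate several probabilities, as that of CIMCIC does.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barasz, M., P. Christiano, B. Fallenstein, M. Herreshoff, P. LaVictoire and E. Yudkowsky (2014). Robust Cooperation in the Prisoner's Dilemma: Program Equilibrium via Provability Logic. arXiv:1401.5577.

Boolos, G. (1993). \textit{The Logic of Provability}. Cambridge University Press.

Cooper, E., C. Oesterheld and V. Conitzer (2025). Characterising Simulation-Based Program Equilibria. \textit{AAAI}. arXiv:2412.14570.

Critch, A., M. Dennis and S. Russell (2022). Cooperative and uncooperative institution designs: Surprises and problems in open-source game theory. arXiv:2208.07006.

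Duclaux, C., R. Formenti, P. Cobben, T. J. Zhang, B. Sch\"olkopf and Z. Jin (2026). Formalization, Transparency, and Collusion in Open-Source Game Theory. arXiv:2611.33193.

Etessami, K. and M. Yannakakis (2009). Recursive Markov chains, stochastic grammars, and monotone systems of nonlinear equations. \textit{Journal of the ACM} 56(1).

Kaminski, B. L. and J.-P. Katoen (2015). On the Hardness of Almost-Sure Termination. \textit{MFCS}.

Koiran, P., M. Cosnard and M. Garzon (1994). Computability with low-dimensional dynamical systems. \textit{Theoretical Computer Science} 132.

Kripke, S. (1962). ``Flexible'' predicates of formal number theory. \textit{Proceedings of the AMS} 13.

Mennen, A. (2017). Modal Combat for games other than the prisoner's dilemma. Online forum post.

Minsky, M. (1967). \textit{Computation: Finite and Infinite Machines}. Prentice-Hall.

Oesterheld, C. (2019). Robust program equilibrium. \textit{Theory and Decision} 86.

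Oesterheld, C. (2022). A Note on the Compatibility of Different Robust Program Equilibria of the Prisoner's Dilemma. arXiv:2211.05057.

Rubinstein, A. (1998). \textit{Modeling Bounded Rationality}. MIT Press.

Schmerl, U. R. (1979). A fine structure generated by reflection formulas over primitive recursive arithmetic. \textit{Logic Colloquium '78}.

Siegelmann, H. T. and E. D. Sontag (1995). On the computational power of neural nets. \textit{Journal of Computer and System Sciences} 50.

Simpson, S. G. (2009). \textit{Subsystems of Second Order Arithmetic}. 2nd ed. Cambridge University Press.

Tarski, A. (1951). \textit{A Decision Method for Elementary Algebra and Geometry}. University of California Press.

Tennenholtz, M. (2004). Program equilibrium. \textit{Games and Economic Behavior} 49.
\par}

\appendix
\section{A short note about formalizing the arguments in PA}\label{app}

The tested sentences are the natural arithmetical statements about the bots, with self-reference supplied by the recursion theorem. To reason about them, it is convenient to work in the second-order theory $\mathrm{ACA}_0$. Every arithmetical theorem of $\mathrm{ACA}_0$ is a theorem of $\PA$ (Simpson 2009, Sect.\ IX.1).

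$\mathrm{ACA}_0$ proves that bounded monotone sequences of reals converge (Sect.\ III.2). So it proves that $B$ exists and that the iterates of $f(\cdot,B)$ converge to the least fixed point. The derivation of Equation~\eqref{eq:P} is an induction on simulation depth followed by this limit, and thus goes through. $\mathrm{ACA}_0$ also proves the intermediate value theorem (Sect.\ II.6), and hence each axiom of real closed fields for the reals. These axioms are complete (Tarski 1951). So $\mathrm{ACA}_0$ proves every true first-order sentence about the ordered field of reals. This includes the values of $F$ and $G$ at given algebraic points, and the monotonicity properties used in Proposition~\ref{prop:simple}. All sentences about $P$, $B$ and $V$ to which I apply $\vdash$ or $\Box$ are arithmetical.

It remains to prove the quantified form of Lemma~\ref{lem:levels} used in Lemma~\ref{lem:drop}(b). The method is the reflexive induction of Schmerl (1979). As usual, $\Box^t\bot$ is expressed by a formula with free variable $t$ that provably satisfies its recursion.

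\begin{lemma}\label{lem:uniform}
Restrict all vectors to the tests of a gadget with $\opp=2^{-n}\GFB$. Then
\[
\vdash\forall t\,\big[(\Box^{t+1}\bot\to B\geq\beta(t))\wedge(\neg\Box^t\bot\to B\leq\beta(t))\big].
\]
\end{lemma}

\begin{proof}
These tests have $k_\tau=0$. Each $G_\tau$ is a rational polynomial in their success probabilities, or the truth value of an inequality between such polynomials. So $\beta(t)$ is a primitive recursive sequence of rational vectors.

Let $\sigma$ be the displayed sentence. Provably, $\Box^t\bot$ implies $L_s$ for some $s<t$. Hence $\PA$ proves that $\sigma$ implies
\[
\forall s\,\big(L_s\to V=G(\beta(s))\big)\qquad\text{and}\qquad\forall t\,\big(\Box^t\bot\to V\geq\beta(t)\big).
\]
Now argue in $\PA$ and assume $\Box\sigma$. By the derivability conditions and provable $\Sigma_1$-completeness, every instance of these two statements is provable, with the rational values written out. Fix $t$.

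If $\Box^{t+1}\bot$, the second statement shows that $V\geq\beta(t)$ is provable, and so $B\geq\beta(t)$. If $B_\tau>\beta_\tau(t)$, then $B_\tau>G_\tau(\beta(s))$ for some $s<t$. The first statement then shows that $\neg L_s$ is provable. The formalized L\"ob theorem gives $\Box^{s+1}\bot$, and hence $\Box^t\bot$.

Thus $\sigma$ holds. We have shown $\vdash\Box\sigma\to\sigma$, and L\"ob's theorem gives $\vdash\sigma$.
\end{proof}

\end{document}
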